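\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\e}{\mathrm{e}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}

\title{An additive product count for the $\varphi$-functions\\ of an arbitrary matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scaling and recovering algorithms compute $\varphi_0(A),\dots,\varphi_p(A)$ with about
$(p+1)\log_2\|A\|$ matrix products. We show that the two factors in this count can be
added instead of multiplied. Let $\|A\|\le\alpha$, where $\alpha\ge2$, and put
$\ell=\log_2\alpha+p$. In exact arithmetic,
$\ell+O(\sqrt{\ell\log\ell+\log(1/\varepsilon)})$ products give all these functions with
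backward error $\varepsilon$, measured in $A$ for the exponential and in the forcing term
of the underlying differential equation for the others. No linear system is solved, and
nothing is assumed about $A$ except the norm bound. Conversely, if $\alpha\ge(2p)^6$ and
$\varepsilon\le(2p)^{-2p-4}$, every scheme of products and linear combinations with this
guarantee needs $\ell-O(\log 2p)$ products. The constants in the upper bound are large,
so it is a complexity result and not a practical algorithm. For dissipative matrices we
also give a recurrence that does not amplify errors and obtains all the functions from
$\e^A$ and one shifted inverse, at a cost independent of $\|A\|$.
\end{abstract}

\section{Introduction}

For a square complex matrix $A$, the functions
\begin{equation}\label{eq:phi}
 \varphi_0(A)=\e^A,\qquad
 \varphi_j(A)=\int_0^1\e^{(1-t)A}\frac{t^{j-1}}{(j-1)!}\dd t,\quad j\ge1,
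\end{equation}
express the solution of $y'=Ay+g(t)$ when the forcing term $g$ is a polynomial.
Exponential integrators are built from them \cite{HO}. An integrator needs
$\varphi_0,\dots,\varphi_p$ together, with $p$ growing with its order, and it is used on
stiff or oscillatory problems, for which $\|A\|$ is large.

For dense matrices the established approach is to approximate the functions at $2^{-s}A$
and then apply $s$ times the double-argument formula
\begin{equation}\label{eq:double}
 \varphi_j(2A)=2^{-j}\Bigl(\varphi_0(A)\varphi_j(A)
 +\sum_{k=1}^j\frac{\varphi_k(A)}{(j-k)!}\Bigr),\qquad j=0,\dots,p;
\end{equation}
see \cite{AL,BSW,HLS,SW}. Al-Mohy and Liu \cite{AL} made the first phase cheap. They
approximate only $\varphi_p$ at the scaled matrix and obtain the other functions from
\begin{equation}\label{eq:rec}
 \varphi_j(z)=z\varphi_{j+1}(z)+1/j!.
\end{equation}
The recovering phase still takes $s(p+1)$ products, with $s\approx\log_2\|A\|$ in the worst
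case, and it accounts for up to $92.8\%$ of the running time in their profiles. This raises
the question of how many products the problem actually requires.

We use the usual cost model \cite{PS}. A \emph{scheme} starts from $I$ and $A$. Each step
multiplies two linear combinations of the matrices available so far, and the outputs are
linear combinations too. Only the products are counted. The scalar coefficients may depend
on the parameters $\alpha,p,\varepsilon$ below, but not on $A$. We call a scheme
\emph{$(\alpha,p,\varepsilon)$-accurate} if, for every square matrix $A$ and every
subordinate norm with $\|A\|\le\alpha$, its outputs in exact arithmetic satisfy
\begin{equation}\label{eq:back}
\begin{aligned}
 X_0&=\e^{A+\Delta A}, & \|\Delta A\|&\le\varepsilon,\\
 X_j&=\int_0^1\e^{(1-t)A}\Bigl(\frac{t^{j-1}}{(j-1)!}I+\Delta_j(t)\Bigr)\dd t,\qquad
 & \sup_{0\le t\le1}\|\Delta_j(t)\|&\le\varepsilon,\quad 1\le j\le p.
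\end{aligned}
\end{equation}
Thus $X_j$ is exact for a slightly perturbed forcing term. In particular,
$\|X_j-\varphi_j(A)\|\le\varepsilon\int_0^1\|\e^{tA}\|\dd t$ for $j\ge1$.

\begin{theorem}\label{thm:main}
Let $\alpha\ge2$, $p\ge1$, $0<\varepsilon\le1/2$, and $\ell=\log_2\alpha+p$.
\begin{enumerate}
\item[(a)] There is an $(\alpha,p,\varepsilon)$-accurate scheme with real coefficients
that uses at most
\[
 \ell+O\Bigl(\sqrt{\ell\log\ell+\log(1/\varepsilon)}\Bigr)
\]
products. The implied constant is absolute.
\item[(b)] If $\alpha\ge(2p)^6$ and $\varepsilon\le(2p)^{-2p-4}$, every
$(\alpha,p,\varepsilon)$-accurate scheme uses at least $\ell-10\log_2(2p)-2$ products.
\end{enumerate}
\end{theorem}

Under the conditions of (b), and if $\log(1/\varepsilon)=o(\ell^2)$ as $\ell\to\infty$, the
least number of products is therefore
\[
 (1+o(1))(\log_2\alpha+p).
\]
To leading order one pays once for each doubling of the norm and once for each function.
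The same scheme serves singular, nonnormal and highly oscillatory matrices, and matrices
with eigenvalues far out in both half-planes. To our knowledge, the best previous
coefficient of $\log_2\alpha$ for general matrices, even when $p=1$, is the value $1.58$
that follows from Sao's evaluation of geometric sums \cite{Sao}.

The obstacle is the division in $\varphi_p(z)=(\e^z-\sum_{i<p}z^i/i!)/z^p$. The numerator
comes from repeated squaring, and we show that the same squares contain enough
information to carry out the division at a lower-order cost. They yield filters that
detect the order of magnitude of $z$. Sums of these filters are free, and they let one
short iteration work on many orders of magnitude at once. Finally, a mirror image of the
construction keeps the approximant, in effect, a combination of exponentials $\e^{tz}$
with $0\le t\le1$. This is why no spectral assumption is needed.

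Section~\ref{sec:frame} constructs the polynomials that replace the division.
Section~\ref{sec:back} defines the approximants and proves \eqref{eq:back}.
Section~\ref{sec:cost} counts the products and proves the lower bound.
Section~\ref{sec:algs} summarizes the algorithm, gives the variant for dissipative
matrices, and discusses earlier methods. Section~\ref{sec:concl} contains conclusions.
All constants implied by $O(\cdot)$ are absolute.

\section{Theoretical framework}\label{sec:frame}

A scheme computes polynomials in its input, so we work with scalar polynomials until the
end of section~\ref{sec:back}. The Paterson--Stockmeyer method \cite{PS} evaluates $r$
polynomials of degree at most $k$ in the same variable with $O(r+\sqrt{rk})$ products. We
also need its homogeneous version.

\begin{lemma}\label{lem:form}
A homogeneous polynomial of degree $k\ge1$ in $u$ and $v$ can be evaluated with
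$O(\sqrt k)$ products.
\end{lemma}

\begin{proof}
Let $r=\lceil\sqrt k\rceil$ and write $k=k_0+rk_1$ with $r-1\le k_0\le2r-2$. Every monomial
of degree $k$ is a monomial of degree $k_0$ in $u,v$ times a monomial of degree $k_1$ in
$u^r,v^r$. Both families cost $O(\sqrt k)$ products. Collecting the terms that have the
same second factor leaves $k_1+1$ further products.
\end{proof}

The goal of this section is the following result.

\begin{proposition}\label{prop:edge}
There is an absolute constant $c\ge1$ such that for every integer $h\ge2$ there are an
integer $D\in[2^h,2^{h+1}]$ and real polynomials $V_-,V_+$ of degree less than $D$ with the
following properties. The polynomials
\[
 \chi_-(x)=1-(1-x)V_-(x),\qquad \chi_+(x)=x^D-(x-1)V_+(x)
\]
satisfy
\begin{equation}\label{eq:edge}
 |\chi_\pm(x)|\le c,\qquad |(1-x)\chi_\pm(x)|\le c/D,\qquad |x|=1.
\end{equation}
Given $x,x^2,x^4,\dots,x^{2^h}$, one can compute $V_-$, $V_+$ and $x^D$ with
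$O(\sqrt{h\log h})$ products.
\end{proposition}

Thus $V_-$ approximates $1/(1-x)$ and $V_+$ approximates $x^D/(x-1)$, except near $x=1$.
For bounded $h$ we may take $D=2^h$ and $V_\pm=0$, so we assume that $h$ exceeds a
sufficiently large absolute constant. Put
\[
 m=\bigl\lceil\sqrt{h\log_2h}\,\bigr\rceil,\qquad M=2^m,\qquad L=\lfloor h/m\rfloor-152,
\]
and let $K$ be the least power of two with $K\ge1200h(h+1)$. Then $K\le M$ and $2Lm\ge h$.
In the estimates of this section $|x|=1$ and $w=1-x\ne0$, and the integer $t\ge0$ is
defined by
\[
 M^{-t}\le|w|<M^{1-t}.
\]
The bounds at $x=1$ follow by continuity. The integer $t$ occurs only in the analysis.

\subsection{Filters from repeated squares}

Define
\[
 u_k(x)=\frac1{k+1}\sum_{i=0}^k\frac{1+x^{2^i}}2,\qquad
 \psi_j=u_{jm}^K,\quad 0\le j\le L+120.
\]
The degree $d_j=KM^j$ of $\psi_j$ is a power of two, and $d_j\le M^{j+1}\le2^h$. Each $u_k$
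is a linear combination of the given squares. Hence all the $\psi_j$ together cost
$(L+121)\log_2K=O(\sqrt{h\log h})$ products. We also use the reversed polynomials
$\widetilde\psi_j(x)=x^{d_j}\psi_j(1/x)$. For $-120\le j<0$ we set
$\psi_j=\widetilde\psi_j=1-M^jw$.

The next lemma says that $\psi_j$ is close to $1$ for $j$ well below $t$, and close to $0$
for $j\ge t$.

\begin{lemma}\label{lem:filter}
The slopes $\mu_j=\psi_j'(1)$ satisfy $M^j\le\mu_j\le M^{j+1}$, and
\begin{gather}
 |\psi_j|\le1,\qquad |1-\psi_j|\le\mu_j|w|\le M^{j+2-t},\qquad
 |1-\psi_j-\mu_jw|\le M^{j+2-t}\mu_j|w|,\label{eq:pass}\\
 |\psi_j|\le M^{-120(j-t+1)}\quad\text{if } j\ge t.\label{eq:stop}
\end{gather}
The same holds for the $\widetilde\psi_j$ with their own slopes.
\end{lemma}

\begin{proof}
For $j<0$ the claims are immediate. Let $j\ge0$ and $k=jm\le h$. We have
$2^{k-1}/(k+1)\le u_k'(1)\le2^{k-1}$, and the reversal of $u_k$ has slope $2^k-u_k'(1)$.
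Multiplying by $K$ gives the bounds on both slopes.

The coefficients of $\psi_j$ and of $\widetilde\psi_j$ are nonnegative and sum to one. So
\eqref{eq:pass} follows by averaging the inequalities $|1-x^r|\le r|w|$ and
$|1-x^r-rw|\le r^2|w|^2/2$ over $0\le r\le d_j\le M^{j+1}$.

Let $j\ge t$ and $x=\e^{\iu\vartheta}$ with $|\vartheta|\le\pi$. Then
$|\vartheta|\ge|w|\ge2^{-k}$, so $1\le2^i|\vartheta|\le\pi$ for some $0\le i\le k$. For this
$i$ we have $|1+x^{2^i}|/2\le\cos(1/2)<9/10$. Therefore
\[
 |\widetilde\psi_j|=|\psi_j|\le\Bigl(1-\frac1{10(h+1)}\Bigr)^K\le2^{-120h}\le M^{-120(j+1)},
\]
which implies \eqref{eq:stop}.
\end{proof}

\subsection{Inversion on many scales at once}

For $i$ slightly below $t$ we have $1/w\approx\mu_i/(1-\psi_i)$, and the right-hand side can
be approximated after only $O(m)$ squarings of $\psi_i$. Doing this for each $i$ separately
would cost a multiple of $h$ products. Instead we square a sum over widely spaced
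values of $i$.

For $0\le r<240$, let $I_r$ be the set of integers $i\equiv r\pmod{240}$ with
$-120\le i\le L$. Put $\beta_i=\psi_{i+2}-\psi_{i+3}$ and $\sigma=1-M^{-24}$, and define
\begin{equation}\label{eq:multi}
\begin{gathered}
 Y_{r,0}=\sum_{i\in I_r}(\psi_i-\psi_{i+120}),\qquad
 Z_r=\sum_{i\in I_r}\psi_{i+120}(1-\psi_{i+120}),\qquad
 Y_{r,l+1}=Y_{r,l}^2+Z_r,\\
 S_r=\prod_{l=0}^{25m-1}\bigl(1+\sigma^{2^l}Y_{r,l}\bigr),\qquad
 U_0=\sum_{r=0}^{239}S_r\sum_{i\in I_r}\mu_i\beta_i.
\end{gathered}
\end{equation}
For some $x$ the starting value $Y_{r,0}$ lies well outside the unit disc. The term $Z_r$
makes it an approximate fixed point in that case, which keeps the iterates bounded.

\begin{lemma}\label{lem:multi}
Uniformly on the unit circle, $1-wU_0=\psi_{L+3}+O(1/M)$. The same holds when
\eqref{eq:multi} is formed from the $\widetilde\psi_j$ and their slopes.
\end{lemma}

\begin{proof}
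We use only Lemma~\ref{lem:filter}. Fix $r$. The indices occurring in $Y_{r,0}$ form an
arithmetic progression with difference $120$. At most one of them lies in
$[t-120,t-1]$, and we call it \emph{active}. In $Y_{r,0}$ and $Z_r$, replace $\psi_j$ by $1$
for $j<t-120$ and by $0$ for $j\ge t$, and call the results $y_0$ and $\kappa$. By
\eqref{eq:pass} and \eqref{eq:stop},
\[
 |Y_{r,0}-y_0|\le\delta:=3M^{-119},\qquad |Z_r-\kappa|\le2\delta.
\]
Let $y_{l+1}=y_l^2+\kappa$. There are three cases.
\begin{enumerate}
\item[(i)] An index $i\in I_r$ is active. Then $y_0=\psi_i$ and $\kappa=0$, so
$y_l=\psi_i^{2^l}$.
\item[(ii)] An index $j\in I_r+120$ is active. Then $y_0=1-\psi_j$ and
$\kappa=y_0-y_0^2$, so $y_l=y_0$.
\item[(iii)] No index is active. Then all the indices lie on one side of $[t-120,t-1]$,
so $\kappa=0$ and $y_l=0$.
\end{enumerate}
In every case $|y_l|\le2$. The errors $e_l=|Y_{r,l}-y_l|$ satisfy
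$e_{l+1}\le(4+e_l)e_l+2\delta$. By induction,
\[
 e_l\le8^l\delta\le3M^{-44},\qquad 0\le l\le25m.
\]
Each factor of $S_r$ thus has modulus at most $3+3M^{-44}<2^{8/5}$, and
\begin{equation}\label{eq:S}
 |S_r|\le M^{40}.
\end{equation}

Now let $i\in I_r$ with $t-23\le i\le t-3$, so that case (i) applies. Replacing $Y_{r,l}$ by
$y_l$ changes $S_r$ by at most $25m\cdot3M^{-44}M^{40}=O(1/M)$. Hence
\[
 S_r=\frac{1-(\sigma\psi_i)^{M^{25}}}{1-\sigma\psi_i}+O(1/M),
 \qquad |\sigma\psi_i|^{M^{25}}\le\e^{-M}.
\]
In this range $M^{-23}\le\mu_i|w|\le M^{-1}$, so \eqref{eq:pass} gives
\[
 1-\sigma\psi_i=(1-\psi_i)+M^{-24}\psi_i=\mu_iw\,(1+O(1/M)).
\]
It follows that $\mu_iwS_r=1+O(1/M)$.

The sum of all the $\beta_i$ telescopes to
$\psi_{-118}-\psi_{L+3}=1-\psi_{L+3}+O(1/M)$. It remains to show that
\[
 \sum_r\sum_{i\in I_r}|\beta_i|\,|\mu_iwS_r-1|=O(1/M).
\]
The at most $21$ terms with $t-23\le i\le t-3$ have just been estimated. For the others,
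\eqref{eq:S} gives $|\mu_iwS_r-1|\le M^{i-t+42}+1$. If $i\le t-24$ then
$|\beta_i|\le2M^{i-t+5}$, and if $i\ge t-2$ then $|\beta_i|\le2M^{-120(i-t+3)}$. Both tails
are therefore bounded by geometric series with sum $O(1/M)$.
\end{proof}

Starting from $U_0$, perform $m$ Newton--Schulz steps $U\leftarrow U(2-wU)$ \cite{Schulz},
and call the result $U$. Then $1-wU=(1-wU_0)^M$, so Lemmas~\ref{lem:filter}
and~\ref{lem:multi} give
\begin{equation}\label{eq:U}
 |1-wU|=O(1),\qquad |1-wU|\le2^{-M}\quad\text{if }|w|\ge M^{-L}.
\end{equation}
The polynomial $\widetilde U$ obtained in the same way from the $\widetilde\psi_j$ also
satisfies \eqref{eq:U}.

\subsection{Reversal and control of the degree}

We need a reversal of $\widetilde U$, but we have neither $1/x$ nor its squares. We use
homogenization, a standard device in algebraic complexity \cite{BCS}.

\begin{lemma}\label{lem:rev}
There is an integer $D_1\le2^h/M$ such that $U$ and $\widetilde U$ have degree at most $D_1$,
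and $U(x)$, $x^{D_1}\widetilde U(1/x)$ and $x^{D_1}$ can be computed from the squares and the
$\psi_j$ with $O(L+m)$ products.
\end{lemma}

\begin{proof}
Regard $1,x,\psi_0,\dots,\psi_{L+120}$ as inputs, and arrange the computation of $U$ in
layers. Each layer multiplies linear combinations of the results of the preceding layer
only. A quantity needed later, including the constant $1$, is carried forward by
multiplying it by the current copy of $1$, and this counts as a product.

The first layer forms the terms of the $Z_r$ and carries forward $1$, $x$, the $Y_{r,0}$ and
the sums $\sum_{i\in I_r}\mu_i\beta_i$. It has $L+O(1)$ products. Every later layer has
$O(1)$ products. The $S_r$ take $25m$ layers, $U_0$ takes one, and the Newton--Schulz steps
take $2m$. So there are $\lambda=27m+2$ layers and $O(L+m)$ products, and the results are
homogeneous polynomials of degree $2^\lambda$ in the inputs. The same is true for
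$\widetilde U$.

Put $D_0=1+\sum_{j=0}^{L+120}d_j\le M^{L+122}$ and
$D_1=2^\lambda D_0\le M^{L+151}\le2^h/M$. The degree bounds follow. Multiplying the inputs
$1$, $1/x$, $\widetilde\psi_j(1/x)$ for $\widetilde U(1/x)$ by $x^{D_0}$ turns them into
\[
 x^{D_0},\qquad x^{D_0-1},\qquad x^{D_0-d_j}\psi_j(x).
\]
The powers here are products of all, or all but one, of the given squares
$x,x^{d_0},\dots,x^{d_{L+120}}$. By forming prefix and suffix products we obtain all the
new inputs with $O(L)$ products. By homogeneity, the layers then return
$x^{D_1}\widetilde U(1/x)$, and the copy of $1$ becomes $x^{D_1}$.
\end{proof}

The degree of $U$ is much larger than $M^L$, the reciprocal of the width of the arc
excluded in \eqref{eq:U}. A correction on a coarse grid removes this mismatch.

\begin{proof}[Proof of Proposition~\ref{prop:edge}]
Let $H=2^{-h}M^{2L}$ and $J=2^h/H$. These are positive integers and powers of two, and
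$\log_2J=O(m)$. Put
\[
 B(x)=\frac1J\sum_{k=0}^{J-1}x^{Hk},\qquad
 C(x)=H\,\frac{1-B(x)}{1-x^H}=\frac HJ\sum_{k=0}^{J-1}(J-1-k)x^{Hk}.
\]
Define $D=2^h+D_1+2\le2^{h+1}$ and
\[
 V_-=U+(1-wU)C,\qquad \widetilde V=\widetilde U+(1-w\widetilde U)C,\qquad
 V_+(x)=x^{D-1}\widetilde V(1/x).
\]
These are polynomials of degree less than $D$, and $\chi_-=(1-wU)(1-wC)$.

If $|w|\ge M^{-L}$, then $|C|\le2^{h-1}$ and \eqref{eq:U} give
$|\chi_-|\le2^{-M}(1+2^h)=O(2^{-h})$. If $|w|<M^{-L}$, then $H|w|\le1/2$, so
$1-x^H=Hw(1+O(H|w|))$ and $|1-x^H|\ge H|w|/2$. Consequently
\[
 1-wC=B+O(H|w|),\qquad |B|\le1,\qquad |wB|\le\frac{2|w|}{J|1-x^H|}\le4\cdot2^{-h}.
\]
Since also $H|w|^2\le2^{-h}$, we obtain \eqref{eq:edge} for $\chi_-$. The same argument
applies to $\widetilde\chi=1-w\widetilde V$, and $\chi_+(x)=x^D\widetilde\chi(1/x)$.

For the cost, the sums $\sum_{k<J}x^{Hk}$ and $\sum_{k<J}kx^{Hk}$ take $2\log_2J$ products
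by repeatedly doubling the number of terms. Both $C$ and $C^*(x)=x^{2^h}C(1/x)$ are linear
combinations of these sums, $1$ and $x^{2^h}$. With $U^*=x^{D_1}\widetilde U(1/x)$ we have
\[
 V_+=x^{2^h+1}U^*+\bigl(x^{D_1+1}+(1-x)U^*\bigr)C^*,
\]
so $V_\pm$ and $x^D$ need only $O(1)$ further products. The total is
$O(L\log h+m)=O(\sqrt{h\log h})$.
\end{proof}

\section{Backward error analysis}\label{sec:back}

As in \cite{AL}, we approximate only $\varphi_p$ and let \eqref{eq:rec} generate the other
approximants. Here, however, the recurrence is applied at the unscaled argument.

\subsection{The approximants}

Fix an integer $a$ with $2^a\ge36c$, where $c$ is the constant of
Proposition~\ref{prop:edge}. Let $\nu$ be the least power of two such that
\begin{equation}\label{eq:nu}
 \nu\ge4p,\qquad \nu\ge p\log_2\nu,\qquad \nu\ge\log_2(\alpha/\varepsilon)+c',
\end{equation}
where the absolute constant $c'$ is chosen at the end of this section. Put
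$s=\lceil\log_2\alpha\rceil$ and $h=s+6a+7$, take $D$ and $V_\pm$ from
Proposition~\ref{prop:edge}, and set
\[
 n=(a+1)\nu,\qquad N=4\nu D,\qquad
 \Lambda=N/2^s\in[2^{6a+9}\nu,\,2^{6a+10}\nu].
\]
Throughout this section $|z|\le2\alpha$, so that $|z/N|\le1/2$. Errors are measured against
the weight
\[
 \Omega=\Omega(z)=\max(1,|\e^z|).
\]

Let $x=1+(z/N)\gamma(z/N)$ be the Taylor polynomial of $\e^{z/N}$ of degree
$d=n+\lceil\log_2N\rceil+1$. Then $|x|\le2$, $|\gamma(z/N)|\ge1/2$, and
$|x\e^{-z/N}-1|\le2^{-d}$. Taking the principal logarithm gives
\begin{equation}\label{eq:zt}
 x=\e^{\tilde z/N},\qquad |\tilde z-z|\le2^{-n},
\end{equation}
with $\tilde z$ analytic in $z$. Writing $\xi=\max(1,|x|)$, we have for $0\le t\le1$
\begin{equation}\label{eq:weight}
 \xi^{tN}\le\e\,\Omega^t,\qquad |\e^{t\tilde z}-\e^{tz}|\le2^{1-n}\Omega^t.
\end{equation}

Next we split the integral for $\varphi_p$ at its midpoint. Let
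$f(t)=(1-t)^{p-1}/(p-1)!$ and $T(z)=\sum_{i<p}z^i/i!$. Then $\varphi_p=F_-+\e^{z/4}F_+$,
where
\[
 F_-(z)=\int_0^{1/2}\e^{tz}f(t)\dd t,\qquad
 F_+(z)=\int_{1/4}^{3/4}\e^{tz}f(t+\tfrac14)\dd t=2^{-p}\e^{z/4}\varphi_p(z/2).
\]
Since $z^p\varphi_p(z)=\e^z-T(z)$,
\begin{equation}\label{eq:F}
 z^pF_-=T(z/2)\e^{z/2}-T(z),\qquad z^pF_+=\e^{3z/4}-T(z/2)\e^{z/4}.
\end{equation}
The approximant has three ingredients.

\emph{Large arguments.} We replace the right-hand sides of \eqref{eq:F} by
\[
 E_-=T(z/2)x^{N/2}-T(z),\qquad E_+=x^{3N/4}-T(z/2)x^{N/4}.
\]
These satisfy
\begin{equation}\label{eq:E}
 E_-+x^{N/4}E_+=x^N-T(z).
\end{equation}

\emph{Small arguments.} We approximate $F_\pm$ by polynomials of low degree in
$y=x^{2^s}=\e^{\tilde z/\Lambda}$. For $0\le t\le3/4$ write $\Lambda t=k+\theta$ with
$k=\min(\lfloor\Lambda t\rfloor,\lfloor3\Lambda/4\rfloor-n)\ge0$, so that
$0\le\theta\le n+1$. Define
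\[
 \pi_t(y)=y^k\sum_{i=0}^n\binom\theta i(y-1)^i,\qquad
 P_-=\int_0^{1/2}\pi_t(y)f(t)\dd t,\qquad
 P_+=\int_{1/4}^{3/4}\pi_t(y)f(t+\tfrac14)\dd t.
\]
These polynomials have degree at most $3\Lambda/4$ in $y$.

\emph{The transition.} Put $q_\pm=\pm\gamma(z/N)V_\pm(x)/N$ and $Q_\pm=zq_\pm$. Then
$Q_-+\chi_-=1$ and $Q_++\chi_+=x^D$. We split the binomial expansion of
$(Q_\pm+\chi_\pm)^\nu$, as is done for maximally flat filters \cite[Chap.~6]{Dau}:
\[
 W_\pm=\sum_{i=0}^{p-1}\binom\nu iQ_\pm^i\chi_\pm^{\nu-i},\qquad
 G_\pm=q_\pm^p\sum_{i=p}^{\nu}\binom\nu iQ_\pm^{i-p}\chi_\pm^{\nu-i}.
\]
Because $\nu D=N/4$, we have the exact identities
\begin{equation}\label{eq:G}
 z^pG_-=1-W_-,\qquad z^pG_+=x^{N/4}-W_+.
\end{equation}

The approximants are the following real polynomials in $z$:
\begin{equation}\label{eq:R}
\begin{gathered}
 R_0=x^N,\qquad R_p=G_-E_-+G_+E_++W_-P_-+W_+P_+,\\
 R_j=zR_{j+1}+1/j!,\qquad j=p-1,\dots,1.
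\end{gathered}
\end{equation}

\subsection{The scalar error}

\begin{proposition}\label{prop:scalar}
For $1\le j\le p$ and $|z|\le2\alpha$, we have $|R_j(z)-\varphi_j(z)|=O(2^{-\nu}\Omega)$.
\end{proposition}

\begin{proof}
By \eqref{eq:E} and \eqref{eq:G},
\begin{equation}\label{eq:res}
 T(z)+z^pR_p-x^N=W_-(z^pP_--E_-)+W_+(z^pP_+-E_+).
\end{equation}
We bound the two factors in each term. Put $Z=\max(\nu,|z|)$.

A polynomial of degree at most $k$ that is bounded by $1$ on the unit circle is bounded
by $\xi^k$ at $x$, by the maximum principle inside and outside the circle. We apply this
to \eqref{eq:edge}. Using $\xi\le2$ and $D|1-x|\ge|z|/(8\nu)$, we find
\[
 |\chi_\pm|\le16c\,(\nu/Z)\,\xi^D,\qquad |Q_\pm|\le2c\,\xi^D.
\]
Hence $|W_\pm|\le(18c)^\nu(\nu/Z)^{\nu-p}\xi^{N/4}$. By \eqref{eq:nu} we have
$\nu^p\le2^\nu$ and $\nu-2p\ge\nu/2$. With \eqref{eq:weight} this yields
\begin{equation}\label{eq:W}
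 Z^p|W_\pm|\le\e\,2^{a\nu}(\nu/Z)^{\nu/2}\,\Omega^{1/4}.
\end{equation}

For the other factor, \eqref{eq:F}, \eqref{eq:weight} and $|T(z/2)|\le2Z^p$ give
\begin{equation}\label{eq:br}
 |z^pP_\pm-E_\pm|\le Z^p\bigl(|P_\pm-F_\pm|+6\cdot2^{-n}\Omega^{3/4}\bigr).
\end{equation}
Cauchy's estimate for $(1+v)^\theta$ on $|v|<1$ shows that
$|\binom\theta i|\le2^{n+1}$ for all $i$. The moduli of the coefficients of $\pi_t$
therefore sum to at most $4^{n+1}$. Since $0\le f\le1$, \eqref{eq:weight} implies
\begin{equation}\label{eq:far}
 |P_\pm-F_\pm|=O(4^n\Omega^{3/4}).
\end{equation}
If $|z|\le\Lambda/8$, then $|\tilde z/\Lambda|\le1/5$ and $|y-1|\le1/4$. The binomial series
then converges to $\e^{\theta\tilde z/\Lambda}$, and its terms with $i>n$ sum to at most
$2^{-n}$ in modulus. Thus $|\pi_t(y)-\e^{t\tilde z}|\le2^{-n}|y|^k$, and
\eqref{eq:weight} gives
\begin{equation}\label{eq:near}
 |P_\pm-F_\pm|=O(2^{-n}\Omega^{3/4}),\qquad |z|\le\Lambda/8.
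\end{equation}

For $|z|\le\Lambda/8$, the bounds \eqref{eq:W}, \eqref{eq:br} and \eqref{eq:near} show that
\eqref{eq:res} is $O(2^{a\nu-n}\Omega)=O(2^{-\nu}\Omega)$. For $|z|>\Lambda/8$ we have
$\nu/Z\le2^{-6a-6}$. Using \eqref{eq:far} in place of \eqref{eq:near}, we find that
\eqref{eq:res} is $O(2^{a\nu-(3a+3)\nu+2n}\Omega)=O(2^{-\nu}\Omega)$.

Finally, $|x^N-\e^z|\le2^{1-n}\Omega$. Comparing \eqref{eq:rec} with \eqref{eq:R}, we obtain
\[
 z^j(R_j-\varphi_j)=z^p(R_p-\varphi_p)=T(z)+z^pR_p-\e^z=O(2^{-\nu}\Omega).
\]
This proves the claim for $|z|\ge1$. For $|z|<1$ it follows from the maximum principle,
because $1\le\Omega\le\e$ on the closed unit disc.
\end{proof}

\subsection{From scalars to matrices}

The weight $\Omega$ is what allows a scalar error to be moved into the forcing term,
whatever the nonnormality of $A$.

\begin{lemma}\label{lem:transfer}
Let $g$ be entire with $|g(z)|\le\eta\,\Omega(z)$ for $|z|\le2\alpha$, and let
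$\|A\|\le\alpha$. Then
$g(A)=\int_0^1\e^{tA}\Delta(t)\dd t$ for a piecewise continuous matrix function $\Delta$ with
$\|\Delta(t)\|\le9\alpha\eta$.
\end{lemma}

\begin{proof}
Let $\Gamma_-$ and $\Gamma_+$ be the left and right halves of the circle $|\zeta|=2\alpha$,
on which $\|(\zeta I-A)^{-1}\|\le1/\alpha$. In Cauchy's formula for $g(A)$, substitute on
$\Gamma_+$ the identity
\[
 (\zeta I-A)^{-1}=\e^{-\zeta}\e^A(\zeta I-A)^{-1}+\int_0^1\e^{-t\zeta}\e^{tA}\dd t.
\]
This gives $g(A)=K_-+\e^AK_++\int_0^1\e^{tA}k(t)\dd t$, where
\begin{gather*}
 K_-=\frac1{2\pi\iu}\int_{\Gamma_-}g(\zeta)(\zeta I-A)^{-1}\dd\zeta,\qquad
 K_+=\frac1{2\pi\iu}\int_{\Gamma_+}g(\zeta)\e^{-\zeta}(\zeta I-A)^{-1}\dd\zeta,\\
 k(t)=\frac1{2\pi\iu}\int_{\Gamma_+}g(\zeta)\e^{-t\zeta}\dd\zeta.
\end{gather*}
The hypothesis gives $\|K_\pm\|\le\eta$. The last integrand is entire, so $\Gamma_+$ may be
replaced there by the vertical diameter, and hence $|k(t)|\le\alpha\eta$.

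Since $\|\varphi_1(\pm A/\alpha)-I\|\le\e-2$, these two matrices have inverses of norm less
than $4$. Moreover,
\[
 K_-=\int_0^{1/\alpha}\e^{tA}\,\alpha\,\varphi_1(A/\alpha)^{-1}K_-\dd t,\qquad
 \e^AK_+=\int_{1-1/\alpha}^1\e^{tA}\,\alpha\,\varphi_1(-A/\alpha)^{-1}K_+\dd t.
\]
Adding the three integrands gives $\Delta$.
\end{proof}

Let $X_j=R_j(A)$. For $j\ge1$, Proposition~\ref{prop:scalar} and Lemma~\ref{lem:transfer},
with $t$ replaced by $1-t$, give the representation in \eqref{eq:back} with
$\|\Delta_j(t)\|=O(\alpha2^{-\nu})$. By \eqref{eq:zt}, $X_0=\e^{A+\Delta A}$ with
$\Delta A=\tilde z(A)-A$, and Cauchy's formula gives $\|\Delta A\|\le2^{1-n}$. A sufficiently
large absolute constant $c'$ in \eqref{eq:nu} makes both bounds at most $\varepsilon$.
This proves \eqref{eq:back}.

\section{Computational cost analysis}\label{sec:cost}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
It remains to count the products in \eqref{eq:R}. Let
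$b=\ell\log_2\ell+\log_2(1/\varepsilon)$. By \eqref{eq:nu}, the numbers $\nu$, $n$, $d$ and
$\Lambda$ are $O(b)$, and so is $h\log h$.

The Paterson--Stockmeyer method gives $\gamma(z/N)$ and $x$ with $O(\sqrt b)$ products.
The squares $x^2,\dots,x^{2^h}$, which include $y$, take $h=\log_2\alpha+O(1)$ products.
Proposition~\ref{prop:edge} gives $V_\pm$ and $x^D$ with $O(\sqrt b)$ products. From $x^D$
we obtain $x^{N/4}$, $x^{N/2}$, $x^{3N/4}$ and $x^N$ with $\log_2\nu+3$ products.

The polynomials $T(z)$, $T(z/2)$ and $P_\pm$ have degree $O(b)$ in $z$ or $y$, so they cost
$O(\sqrt b)$ products. By Lemma~\ref{lem:form} the same is true of $W_\pm$ and of the sums in
$G_\pm$. The powers $q_\pm^p$ and the remaining steps in forming $R_p$ cost $O(\log2p)$
products. The recurrence costs $p-1$. The total is $\log_2\alpha+p+O(\sqrt b)$.
\end{proof}

The familiar observation that a product at most doubles the degree gives only the term
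$\log_2\alpha$ of the lower bound. To add $p$ to it, we show that \emph{every} nontrivial
linear combination of the outputs has high degree.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Suppose that an accurate scheme with $k$ products has output polynomials
$R_0,\dots,R_p$. Taking $A$ to be a scalar in \eqref{eq:back} shows that
$|R_j-\varphi_j|\le\varepsilon$ on $[-\iu\alpha,\iu\alpha]$ for $1\le j\le p$.

Let $c_1,\dots,c_p$ be complex numbers, not all zero, and put
\[
 R=\sum_{j=1}^pc_jR_j,\qquad f(t)=\sum_{j=1}^p\frac{c_jt^{j-1}}{(j-1)!},\qquad
 F(v)=\int_0^1\e^{\iu(1-t)v}f(t)\dd t.
\]
Normalize so that $\max_{[0,1]}|f|=1$. Markov's inequality \cite[sect.~5.1]{BE} gives
$|f^{(i)}|\le(2p^2)^i$ on $[0,1]$. As $c_j=f^{(j-1)}(0)$, it follows that
\begin{equation}\label{eq:close}
 |R(\iu v)-F(v)|\le(2p^2)^p\varepsilon\le\frac1{32p^4},\qquad -\alpha\le v\le\alpha.
\end{equation}

Let $B=\max_{v\in\mathbb R}|F(v)|\le1$. Integration by parts gives $|F(v)|\le4p^2/|v|$.
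Expanding $f$ in Legendre polynomials and applying the Cauchy--Schwarz inequality gives
$1\le p^2\int_0^1|f|^2$. By Plancherel's theorem,
\[
 \frac{2\pi}{p^2}\le\int_{\mathbb R}|F(v)|^2\dd v
 \le\int_{\mathbb R}\min\Bigl(B,\frac{4p^2}{|v|}\Bigr)^2\dd v=16p^2B.
\]
Thus $B\ge1/(3p^4)$, and the maximum is attained at a point $v_0$ with $|v_0|\le12p^6$. At
$v_1=24p^6\le\alpha/2$ we have $|F(v_1)|\le1/(6p^4)$. By \eqref{eq:close},
\[
 |R(\iu v_0)-R(\iu v_1)|\ge\frac1{10p^4}.
\]
On the other hand, $|R|\le2$ on $[-\iu\alpha,\iu\alpha]$. Bernstein's inequality
\cite[sect.~5.1]{BE} gives
$|R'(\iu v)|\le2\deg R/\sqrt{\alpha^2-v^2}\le5\deg R/(2\alpha)$ for $|v|\le\alpha/2$. Since
$|v_0-v_1|\le36p^6$, we conclude that $R\ne0$ and
\begin{equation}\label{eq:deg}
 \deg R\ge\frac{\alpha}{900p^{10}}\ge\frac\alpha{(2p)^{10}}.
\end{equation}

In particular, $R_1,\dots,R_p$ are linearly independent. They lie in the span of $1$, $z$
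and the $k$ products, so $k\ge p-2$. We can choose the $c_j$, not all zero, so that the last
$\max(p-2,0)$ products do not occur in $R$. The $i$th product has degree at most $2^i$,
so $\deg R\le2^{k-p+2}$. Comparison with \eqref{eq:deg} completes the proof.
\end{proof}

\section{Proposed and existing algorithms}\label{sec:algs}

\subsection{The new algorithm}

All parameters and scalar coefficients below depend only on $\alpha$, $p$ and $\varepsilon$.

\begin{algorithm}\label{alg}
Given $A$ with $\|A\|\le\alpha$, this algorithm computes $X_0,\dots,X_p$ satisfying
\eqref{eq:back} in exact arithmetic.
\begin{enumerate}
\item Evaluate the Taylor approximant $x$ to $\e^{A/N}$, and square it $h$ times, keeping
the squares.
\item Form the filters $\psi_j$, and from them $V_-$, $V_+$ and $x^D$, as in
section~\ref{sec:frame}.
\item Square $x^D$ until $X_0=x^N$ is reached.
\item Form $X_p=G_-E_-+G_+E_++W_-P_-+W_+P_+$, as in section~\ref{sec:back}.
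\item For $j=p-1,\dots,1$, set $X_j=AX_{j+1}+I/j!$.
\end{enumerate}
\end{algorithm}

We do not propose Algorithm~\ref{alg} for use in double precision. The constants in step~2
are very large, and step~5 can amplify rounding errors by $\|A\|^{p-1}$, although it does
not amplify the truncation error in this way.

\subsection{A variant for dissipative matrices}

Call $A$ \emph{dissipative} if $\operatorname{Re}v^*Av\le0$ for all vectors $v$. For such
matrices, one shifted inverse removes the recovering phase without any amplification of
errors. In this subsection $n$ is a free parameter.

\begin{theorem}\label{thm:diss}
For every integer $n\ge3$ there are real polynomials $g,h_1,h_2,\dots$ of degree less than
$8n$, with all coefficients of modulus at most $1$, that have the following property. Let
$A$ be dissipative and $C=(nI+A)(nI-A)^{-1}$. For any matrices $X_0,\Xi_1,\Xi_2,\dots$, the
sequence
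\begin{equation}\label{eq:up}
 X_j=h_j(C)+g(C)\bigl(X_{j-1}-I/(j-1)!\bigr)+\Xi_j
\end{equation}
satisfies
\[
 \|X_j-\varphi_j(A)\|_2\le\|X_0-\e^A\|_2+128\,j\,\e^{-n}+\sum_{i=1}^j\|\Xi_i\|_2.
\]
\end{theorem}

\begin{proof}
Let $\omega(z)=(n+z)/(n-z)$ and $r(z)=n/(n-z)=(1+\omega)/2$. Define
\[
 g(\omega)=\frac{1-r^n}z=-\frac1n\sum_{i=1}^nr^i.
\]
The moduli of the coefficients of $g$ sum to $1$. Since $\|C\|_2\le1$, we have
$\|g(C)\|_2\le1$. By \eqref{eq:rec},
\begin{equation}\label{eq:upexact}
 \varphi_j=r^n\varphi_j+g(\omega)\bigl(\varphi_{j-1}-1/(j-1)!\bigr).
\end{equation}

The function $F=r^n\varphi_j$ is bounded by $1$ for $\operatorname{Re}z<0$, that is, for
$|\omega|<1$. Let $h_j$ consist of the first $k=8(n-2)$ terms of its Taylor series in
$\omega$. The coefficients have modulus at most $1$ by Cauchy's estimate. For
$\operatorname{Re}z\le0$, closing the contour to the left gives
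\[
 F(z)=\frac1{2\pi\iu}\int_{\operatorname{Re}\zeta=n/2}
 F(\zeta)\frac{\omega'(\zeta)}{\omega(\zeta)-\omega(z)}\dd\zeta,\qquad
 \frac{\omega'(\zeta)}{\omega(\zeta)-\omega(z)}=\frac1{\zeta-z}+\frac1{n-\zeta}.
\]
The kernel has modulus at most $4/n$. Expanding it in powers of $\omega(z)$ shows that
$F-h_j(\omega)$ is the same integral with the extra factor $(\omega(z)/\omega(\zeta))^k$.

Write $\zeta=n(1/2+\iu v)$ and $\rho=|r(\zeta)|=(1/4+v^2)^{-1/2}$. Then
$|F(\zeta)|\le\e^{n/2}\rho^n$ and
$|\omega(\zeta)|^8=(1+2\rho^2)^4\ge1+8\rho^2\ge\sqrt{32}\,\rho$. Hence
\[
 |F(z)-h_j(\omega(z))|\le\frac2\pi\,\e^{n/2}\,32^{-(n-2)/2}\int_{\mathbb R}\rho^2\dd v
 =128\,(\e/32)^{n/2}\le128\,\e^{-n}.
\]
As a function of $\omega$, this error is analytic in the unit disc and continuous on its
closure. By von Neumann's inequality \cite{vN}, its value at the contraction $C$ has
$2$-norm at most its maximum modulus. Subtracting \eqref{eq:upexact} from \eqref{eq:up} and
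using induction proves the bound.
\end{proof}

With $n=\lceil\ln(128p/\varepsilon)\rceil$, the truncation error is at most $\varepsilon$.
The work beyond $\e^A$ is one inversion and $O(p+\sqrt{p\log(p/\varepsilon)})$ products,
whatever the size of $\|A\|$. The matrices $\Xi_j$ account for the errors made in forming
$C$, in evaluating the polynomials, and in the recurrence itself. Neither these errors nor
the error in the exponential grow with $j$.

\subsection{Existing algorithms}

Scaling and recovering was used for $\varphi_1$ by Hochbruck, Lubich and Selhofer
\cite{HLS}, and developed for general $p$ in \cite{BSW,SW}. Yang and Li \cite{YL} give a
version for $\varphi_1$ based on Taylor polynomials. The algorithm of Al-Mohy and Liu
\cite{AL} costs the equivalent of $s(p+1)+p+O(1)$ products in double precision. It
chooses $s$ from norms of powers of $A$, which can give a value far below $\log_2\|A\|$ for
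nonnormal matrices. Our comparison concerns the worst case for a given norm.

The backward error in \cite{AL}, which builds on \cite{AM}, is also an exact-arithmetic
one. It consists of a relative perturbation of $A$ and a perturbation of the forcing term
that is a polynomial in $t$. For $j\ge1$, our criterion \eqref{eq:back} leaves $A$ unchanged
but allows any uniformly small perturbation of the forcing term. The two criteria are thus
close but not identical.

For $p=1$, the recovering phase evaluates $x^N$ and $1+x+\dots+x^{N-1}$. Formula
\eqref{eq:double} does this with $2\log_2N$ products, and higher radices do better
\cite{DC}. Sao \cite{Sao} reaches $1.58\log_2N$ with an exact kernel, and $1.54\log_2N$ for
approximate inversion with a numerically determined kernel. In these methods every stage
has its own kernel evaluation. In \eqref{eq:multi}, a bounded number of kernel evaluations
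is shared by all stages.

If $A$ is nonsingular, one can solve \eqref{eq:rec} for $\varphi_{j+1}(A)$ and proceed upward
from $\e^A$. This is cheap, but it can amplify errors by $\|A^{-1}\|^p$ and so gives no
guarantee in terms of $\|A\|$. Recurrence \eqref{eq:up} is a regularized form of it.

Approximation by polynomials in one resolvent is well established \cite{MN}, as is the use
of common poles for several $\varphi$-functions on the negative real axis \cite{ST} and on
sectors \cite{XZ}. G\"ockler and Grimm \cite{GG} obtain sublinear convergence uniformly on
the left half-plane. Theorem~\ref{thm:diss} converges geometrically there because $\e^A$
supplies the oscillatory part.

\section{Conclusions}\label{sec:concl}

The factor $p+1$ in the cost of the recovering phase is not inherent in the problem. In
exact arithmetic, and with the backward error \eqref{eq:back}, the functions
$\varphi_0,\dots,\varphi_p$ of any matrix of norm at most $\alpha$ can be computed with
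$\log_2\alpha+p$ products plus the square root term of Theorem~\ref{thm:main}(a). Under the
conditions of Theorem~\ref{thm:main}(b), no scheme of products and linear combinations can
save more than $O(\log2p)$ products on $\log_2\alpha+p$.

Two questions remain. The first is the true size of the second-order term. The second is
whether an additive count can be combined with numerical stability in working precision
for general matrices. Theorem~\ref{thm:diss} controls the propagation of errors only in
the dissipative case, and we have not tested either construction numerically.

\end{document}
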